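# Efficient multistage $t$-tests without variance bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multistage $t$-tests of separated one-sided hypotheses are constructed whose error probabilities are controlled for every variance. For each $k\ge3$, a sharp threshold determines when $k$ stages can come within a factor $1+\varepsilon$ of the optimal sequential expected sample size, uniformly over a parameter rectangle that may grow or be unbounded. Three stages suffice when the variance is bounded and the mean is not. Four are necessary and sufficient when the mean is bounded and the variance is not.

*AMS subject classifications:* primary 62L10; secondary 62F05.

*Keywords and phrases:* multistage test, $t$-test, uniform efficiency, unknown variance.

## 1. Introduction

Lorden [9] proved that, for separated hypotheses in a one-parameter exponential family, three stages of sampling can asymptotically match the best sequential test, while two in general cannot. Bartroff [1] obtained a three-stage test of this kind for a normal mean with unknown variance. For error probabilities of roughly $e^{-A}$, his Theorem 2.2 gives a relative excess in expected sample size of $O(\sqrt{A^{-1}\log A})$, uniformly over a fixed compact rectangle of means and variances. He asked whether Lorden's conclusions survive in wider settings, for instance when the hypotheses cease to be separated. First-order optimality with three or four stages has since been established by Bartroff and Lai [3] for multiparameter exponential families, by Xing and Fellouris [13] for dependent data, and by Jin et al. [7] for best arm identification. In these results the parameter stays fixed, or within a fixed compact set, as $A\to\infty$.

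For the $t$-test, compactness is a real restriction. A test with bounded sample size, such as that of [1], cannot keep both error probabilities small for all variances (cf. Dantzig [5]). Stein's [10] two-stage test can, but its sample size does not adapt to the mean. For bandit problems with known variance, Tao, Zhang and Zhou [11] and Tuynman and Degenne [12] showed that more stages are needed as the range of possible sample sizes widens. If that range spans a factor $T$, the bounds of [12] on the number of stages are of order $\log T/(\log\log T+\log A)$ from below and $\log T$ from above, and the algorithm there loses a constant factor in sample size.

Here we remove the compactness assumption from the theorem of [1] and find exactly how many stages this costs. Let $T$ be the ratio of the largest to the smallest relevant sample size, and let $R$ be the corresponding ratio at a fixed variance. Either may be infinite. Put $B=A/\log(1/\varepsilon)$. Theorems 2.3 and 3.1 show that, for $\varepsilon$ in the range (2.6) below, the threshold for attaining relative excess $\varepsilon$ with $k$ stages is

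$$4\min\{T,\,BR\}=\varepsilon^2B^{k-2},$$

including the constant 4. The rate of [1] follows on unbounded parameter sets (Corollary 2.4). Section 3 contains the converse and shows that uniformly efficient $k$-stage tests exist if and only if $\min\{T,AR\}=o(A^{k-2})$.

## 2. Multistage $t$-tests

The observations $X_1,X_2,\ldots$ are independent $N(\mu,\sigma^2)$, with $\theta=(\mu,\sigma)\in\mathbb R\times(0,\infty)$. The hypotheses are $H_0:\mu\le\mu_0$ and $H_1:\mu\ge\mu_1$, where $\delta=\mu_1-\mu_0>0$. Let $\mathcal C$ be the class of sequential tests that stop almost surely, reject exactly one hypothesis, and satisfy

$$P_\theta(\text{reject }H_i)\le e^{-A_i}\quad\text{for all }\theta\in H_i,\quad i=0,1.\tag{2.1}$$

No variance bound is imposed in (2.1). Write $N$ for the total sample size, $n^*(\theta)=\inf_{\mathcal C}E_\theta N$ and $A=A_0\wedge A_1$. With $h(d)=\{\log(1+(d^+)^2)\}^{1/2}$, put

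$$h_0(\theta)=h\Big(\frac{\mu-\mu_0}\sigma\Big),\quad h_1(\theta)=h\Big(\frac{\mu_1-\mu}\sigma\Big),\quad I_i=\frac{h_i^2}2,\quad n(\theta)=\min_i\frac{A_i}{I_i(\theta)}.\tag{2.2}$$

For $\theta\notin H_i$, the number $I_i(\theta)$ is the Kullback–Leibler divergence to $N(\mu_i,\sigma^2+(\mu-\mu_i)^2)$. This distribution has variance larger than $\sigma^2$, so (2.1) is the natural constraint for the benchmark $n(\theta)$ used in [1].

Efficiency will be required on a nonempty rectangle

$$J=\{\theta:\ \mu_0-D\le\mu\le\mu_1+D,\ \ \underline\sigma\le\sigma\le\overline\sigma\},\qquad D\ge0,$$

where $D=\infty$, $\underline\sigma=0$ and $\overline\sigma=\infty$ are all allowed. Since $n(\theta)$ may then approach zero, we specify a minimum sample size $m>1$. A test in $\mathcal C$ is *$\varepsilon$-efficient* if

$$E_\theta N\le(1+\varepsilon)\,(m\vee n^*(\theta))\quad\text{for all }\theta\in J.\tag{2.3}$$

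When $\inf_Jn$ is large one can take $m=\inf_J n$. By Lemma 2.2, $m\vee n^*$ is then $n^*$ up to a factor $1+O(A^{-1/2})$.

A *$k$-stage test* has cumulative sample sizes $N_1\le\dots\le N_k$, with $N_1$ constant and $N_{j+1}$ determined by the first $N_j$ observations. Stopping early amounts to making the remaining stages empty. Let $\mathcal E_k$ be the infimum of those $\varepsilon>0$ for which an $\varepsilon$-efficient $k$-stage test exists.

The extreme sample sizes at a given variance, over the means allowed in $J$, are

$$\overline n(\sigma)=\max_{\mu_0\le\mu\le\mu_1}n(\mu,\sigma),\qquad \underline n(\sigma)=\frac{2A}{\log(1+(\delta+D)^2/\sigma^2)}.$$

With suprema taken over the values of $\sigma$ in $J$, define

$$T=\sup_\sigma\frac{\overline n(\sigma)}m,\qquad R=\sup_\sigma\frac{\overline n(\sigma)}{\underline n(\sigma)},\qquad \ell=\log\frac1\varepsilon,\qquad B=\frac A\ell.$$

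Both ratios are nondecreasing in $\sigma$. For the second, this holds because $\log(1+ax)/\log(1+bx)$ is nonincreasing in $x$ when $a\ge b>0$. Hence

$$W:=T\wedge BR=\sup_\sigma\frac{\overline n(\sigma)}{m\vee(\underline n(\sigma)/B)}.\tag{2.4}$$

Concavity of the logarithm also gives

$$e^{-2|b|}\le\frac{n(\mu,e^b\sigma)}{n(\mu,\sigma)}\le e^{2|b|},\qquad \overline n(\sigma)\ge\frac{8A\sigma^2}{\delta^2}.\tag{2.5}$$

Limits refer to a sequence of problems in which $k\ge3$ is fixed, $A\to\infty$ and $A_0\asymp A_1$. The hypotheses, $J$, $m$ and $\varepsilon$ may all vary along the sequence. The positive constants $c,C$ and all order terms are uniform in $\theta$. We consider tolerances for which

$$\varepsilon\to0,\qquad \varepsilon^2(m\wedge A)/\ell\to\infty.\tag{2.6}$$

When $m\ge cA$, this allows every $\varepsilon\to0$ of larger order than $\sqrt{A^{-1}\log A}$. Our results are stated in terms of

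$$\Gamma=\frac{4W}{\varepsilon^2B^{k-2}}.\tag{2.7}$$

Two lemmas precede the definition of the test. The first concerns a single stage. It shows that $h_i$, unlike $n$, can be estimated with an accuracy that is uniform over the whole parameter space.

**Lemma 2.1.** *Let $\hat\theta=(\overline X,\hat\sigma)$ be the maximum likelihood estimate from $s\ge2$ observations, and put*

$$a=(\overline X-\mu)/\sigma,\qquad b=\log(\hat\sigma/\sigma),\qquad G=\tfrac s2\,(a^2+e^{2b}-1-2b).$$

*(a) If $\theta\in H_i$, then $P_\theta\{(s-1)I_i(\hat\theta)>x\}\le e^{-x}$ for $x\ge0$.*

*(b) The law of $G$ does not depend on $\theta$, and $Ee^{\lambda G}\to(1-\lambda)^{-1}$ as $s\to\infty$ for each $0<\lambda<1$.*

*(c) $|b|\le\sqrt{G/s}+G/s$, and $s\{h_i(\hat\theta)-h_i(\theta)\}^2\le2Ge^{3(|b|\wedge1)}$ for $i=0,1$.*

*Proof.* Under $H_i$ we have $I_i(\hat\theta)\le-\frac12\log V$, where $V=\hat\sigma^2/(\hat\sigma^2+(\overline X-\mu)^2)$ is $\mathrm{Beta}(\frac{s-1}2,\frac12)$. This law is stochastically larger than $\mathrm{Beta}(\frac{s-1}2,1)$, which gives (a).

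The variables $sa^2\sim\chi^2_1$ and $se^{2b}\sim\chi^2_{s-1}$ are independent. With $x=s/2$ large and $\gamma(x)=\int_0^\infty t^{x-3/2}e^{-t}\,dt$, integration gives

$$Ee^{\lambda G}=(x/e)^{\lambda x}(1-\lambda)^{-(1-\lambda)x}\,\gamma((1-\lambda)x)/\gamma(x).$$

Stirling's formula $\gamma(x)\sim\sqrt{2\pi}\,x^{x-1}e^{-x}$ now gives (b).

For (c), the inequalities $e^{2x}\ge1+2x+2x^2$ and $e^{-2x}\ge(1-x)/(1+x)$, valid for $x\ge0$, give

$$G/s\ge a^2/2+b^2/(1+|b|).\tag{2.8}$$

This implies the bound on $|b|$. By symmetry take $i=0$. With $d=(\mu-\mu_0)/\sigma$ and $d_t=(d+ta)e^{-tb}$, the difference to be bounded is $F=|h(d_1)-h(d_0)|$. For $x>0$ and $y=\log(1+x^2)$,

$$h'(x)^2(1+x^2/2)=(1-e^{-2y})/(2y)\le1.$$

By Cauchy–Schwarz, $|\partial_td_t|=|ae^{-tb}-bd_t|\le e^{|b|}(a^2+2b^2)^{1/2}(1+d_t^2/2)^{1/2}$. Integrating in $t$ and using (2.8),

$$F^2\le e^{2|b|}(a^2+2b^2)\le2e^{3|b|}G/s.$$

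Also $F\le|a|+\sqrt{2|b|}$, since $h$ is 1-Lipschitz and $|h(xe^{-b})^2-h(x)^2|\le2|b|$. For $|b|\ge1$, this and (2.8) give $F^2\le8G/s\le2e^3G/s$. □

The second lemma identifies the benchmark. Part (a) is a version of Hoeffding's [6] lower bound with an absolute constant.

**Lemma 2.2.** *(a) Every test in $\mathcal C$ satisfies $E_\theta(n(\theta)-N)^+\le15\,n(\theta)/\sqrt A$ for all $\theta$.*

*(b) Under (2.6), $m\vee n^*(\theta)=(1+o(\varepsilon))(m\vee n(\theta))$ uniformly over all $\theta$.*

*Proof.* Write $n=n(\theta)$. If $I_i>0$, let $Z_s$ be the log-likelihood ratio of $\theta$ against $N(\mu_i,\sigma^2+(\mu-\mu_i)^2)$ after $s$ observations. Put $p=1-e^{-2I_i}$. Under $P_\theta$, $Z_1-I_i$ has the law of $\sqrt{p(1-p)}\,U-p(U^2-1)/2$ with $U$ standard normal. So for $t\ge0$,

$$\log E_\theta e^{t(Z_1-I_i)}=\frac{tp-\log(1+tp)}2+\frac{t^2p(1-p)}{2(1+tp)}\le\frac{t^2p}2\le t^2I_i.$$

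Since $nI_i\le A_i$, Doob's inequality yields

$$P_\theta\Big\{\max_{s\le n}(Z_s-sI_i)>x\Big\}\le e^{-x^2/(4A_i)}.\tag{2.9}$$

Take $x=tA_i/2$ with $0<t<1$. Outside the event in (2.9), $N\le(1-t)n$ implies $Z_N\le(1-t/2)A_i$. A change of measure and (2.1) therefore give

$$P_\theta\{N\le(1-t)n,\ \text{reject }H_i\}\le e^{-t^2A_i/16}+e^{-tA_i/2}.$$

If $I_i=0$ this follows directly from (2.1). Thus $P_\theta\{N\le(1-t)n\}\le4e^{-t^2A/16}$, and integration over $t$ proves (a).

Part (a) gives the lower bound in (b), since $A^{-1/2}=o(\varepsilon)$. For the upper bound, fix $\eta>0$ and let $s=\lceil(1+\eta\varepsilon)(m\vee n)\rceil+1$. Observe successive blocks of sizes $j^2s$, $j\ge1$, with separate estimates $\hat\theta_j$. Stop and reject $H_i$ as soon as $(j^2s-1)I_i(\hat\theta_j)>j(A_i+1)$ for some $i$. This test terminates under every parameter because $I_0\vee I_1>0$, and it lies in $\mathcal C$ by Lemma 2.1(a).

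Let $i$ attain the minimum in (2.2). If block $j$ is inconclusive, then $h_i(\hat\theta_j)^2\le h_i(\theta)^2(1+1/A)/(1+\eta\varepsilon)$. By Lemma 2.1(c) this forces $G\ge c\varepsilon^2A$ for that block, which by Lemma 2.1(b) has probability at most $\pi=Ce^{-c\varepsilon^2A}=o(\varepsilon)$. Hence $n^*(\theta)\le s\sum_jj^2\pi^{j-1}=s(1+o(\varepsilon))$. Since $\eta$ is arbitrary and $\varepsilon m\to\infty$, (b) follows. □

We turn to the test. After an initial stage, it takes $k-3$ stages that aim below $n(\theta)$, as in Bartroff [2], and then one that aims above it, as in Lorden [9]. These stages are sized by confidence bounds (cf. [12]). The last stage, rarely needed, is of Stein's [10] type. Evidence from different stages is added as in Fisher's combination test, which Bauer and Köhne [4] used for adaptive designs.

Fix $0<\eta<1$, and let $z=\sqrt{2(1+\eta)\ell}$ and $r=\lceil\sqrt m\,\rceil$. Write $s_j=N_j-N_{j-1}$, with $N_0=0$, and let $\hat\theta_j=(\overline X_j,\hat\sigma_j)$ be computed from stage $j$ alone. Put

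$$\Lambda_{i,j}=\sum_{l\le j}s_lI_i(\hat\theta_l),\qquad g_j=\max_i\Big(\frac{2A\Lambda_{i,j}}{A_iN_j}\Big)^{1/2},$$

so that $g_j$ estimates $g=\sqrt{2A/n(\theta)}$. The sample sizes are $N_1=\lceil m\rceil$ and

$$N_{j+1}=(N_j+r)\vee\Big\lceil\frac{2A}{(g_j+z/\sqrt{N_j})^2}\Big\rceil\vee\Big\lceil\frac{\underline n(\hat\sigma_1)}{1+\eta}\Big\rceil,\qquad1\le j\le k-3,\tag{2.10}$$

$$N_{k-1}=(N_{k-2}+r)\vee\lceil M\rceil,\qquad M=\frac{2A(1+\eta\varepsilon)}{\{(g_{k-2}-z/\sqrt{N_{k-2}})\vee(g_{k-2}/2)\}^2},\tag{2.11}$$

$$N_k=N_{k-1}+\big\lceil4s_p\hat\sigma_p^2\,\delta^{-2}\,(e^{2A^*/(s_p-1)}-1)\big\rceil.\tag{2.12}$$

Here $p$ is the index of a largest stage among the first $k-1$, and $A^*=(A_0\vee A_1)+\log2k$.

Let $A_i^+$ be $r/(r-1)$ times the upper $e^{-A_i}/2$ quantile of the gamma distribution with shape $k-1$ and scale 1. Sampling ends at the first stage $j<k$ at which $\Lambda_{i,j}>A_i^+$ for some $i$, and that $H_i$ is rejected ($H_0$ if both qualify). If stage $k$ is reached, $H_0$ is rejected when $\overline X_k>(\mu_0+\mu_1)/2$, and $H_1$ is rejected otherwise.

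**Theorem 2.3.** *This $k$-stage test belongs to $\mathcal C$ for all values of its design parameters. If (2.6) holds and $\limsup\Gamma<1$, then for every sufficiently small fixed $\eta$ the test is eventually $\varepsilon$-efficient on $J$.*

*Proof.* We regard (2.10)–(2.12) as defined whether or not the test has stopped, so that $N\le N_k$.

*Error probabilities.* Let $\theta\in H_i$. By Lemma 2.1(a) and successive conditioning, $\sum_{l<k}(s_l-1)I_i(\hat\theta_l)$ is stochastically no larger than a gamma variable of shape $k-1$. Since $s_l\ge r$, an error occurs before stage $k$ with probability at most $e^{-A_i}/2$.

Given the first $k-1$ stages, an error at stage $k$ has probability at most

$$e^{-s_k\delta^2/(8\sigma^2)}\le\sum_{l<k}\exp\Big\{-\frac{s_l\hat\sigma_l^2}{2\sigma^2}\big(e^{2A^*/(s_l-1)}-1\big)\Big\}.$$

Given the stages before $l$, the variable $s_l\hat\sigma_l^2/\sigma^2$ is $\chi^2_{s_l-1}$. Each term therefore has expectation $e^{-A^*}$, and (2.1) follows.

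*Estimation errors.* Choose $\eta$ small enough that there is a $\kappa>0$ with

$$\kappa^2>(1+\eta)^{3k+1}\limsup\Gamma,\qquad\kappa+\eta<1.$$

Let $\theta\in J$, $n=n(\theta)$ and $\tilde n=m\vee n$. By (2.6), we have $\varepsilon^2B\to\infty$, $r\varepsilon\to\infty$, $r=o(\varepsilon m)$ and $\log A=\log(\varepsilon^2A)+2\ell=o(\varepsilon^2A)$. The gamma quantile above is $A_i+O(\log A)$, so $A_i^+=A_i(1+o(\varepsilon))$.

Let $b_l,G_l$ be the variables of Lemma 2.1 for stage $l$, and put

$$G=\sum_{l<k}G_l,\qquad\xi^2=\sum_{l<k}2G_le^{3(|b_l|\wedge1)},\qquad\Psi=(1+\xi/z)^{2k}\max_{l<k}e^{2|b_l|}.$$

Lemma 2.1(c) and the triangle inequality in $\mathbb R^j$ give, for $j<k$,

$$\big|\sqrt{2\Lambda_{i,j}}-h_i(\theta)\sqrt{N_j}\big|\le\xi,\qquad|g_j-g|\le\xi/\sqrt{N_j}.\tag{2.13}$$

By Lemma 2.1(b) and successive conditioning, $E_\theta e^{\lambda G}=O(1)$ for each $\lambda<1$. Since $\xi^2\le CG$ and $\ell=o(r)$,

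$$1\le\Psi\le\exp\{C(\sqrt{G/\ell}+G/\ell)\}\le Ce^{CG/\ell},\qquad\text{and hence}\quad E_\theta\Psi\to1.\tag{2.14}$$

Let $y_0=(1+\eta/2)\ell$, and fix $\lambda<1$ with $\lambda(1+\eta/2)>1$. On $\{G\le y_0\}$ all the $b_l$ are $o(1)$, so eventually $\xi\le z$ and $e^{2|b_1|}\le1+\eta$ there. Thus

$$Y=\max\{1,\ \xi^2/z^2,\ e^{2|b_1|}/(1+\eta)\}$$

equals 1 on that event. Since $Y\le\Psi$ always,

$$E_\theta(Y-1)\le E_\theta[\Psi;G>y_0]=O(e^{-\lambda y_0})=o(\varepsilon).\tag{2.15}$$

By (2.13), $g\le(1\vee\xi/z)(g_j+z/\sqrt{N_j})$. By (2.5), $\underline n(\hat\sigma_1)\le e^{2|b_1|}n$. Both fractions in (2.10) are therefore at most $nY$, and

$$N_{k-1}\le(\tilde nY)\vee M+kr.\tag{2.16}$$

*Large values of $G$.* Define

$$L=\max\{\log(\overline n(\sigma)/\tilde n),\ A/\tilde n\}.$$

Bounding the maximum over $i$ by the average gives $g_{k-2}^2\ge\min_{l<k}A/n(\hat\theta_l)$. Hence $M\le C\overline n(\sigma)\Psi$ by (2.5). Next, $N_{k-1}\ge m\vee(2A/g_{k-2}^2)$, so (2.13) gives $A/N_{k-1}\le2A/\tilde n+\xi^2/m$. Using $s_p-1\ge N_{k-1}/(2k)$, the inequality $e^x-1\le xe^x$ and (2.5), we obtain

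$$s_k\le1+C\overline n(\sigma)\Psi\exp(CA/\tilde n+CG/m).$$

Together with (2.14) and (2.16), these bounds give $N_k\le C\tilde n\exp(C_1L+CG/\ell)$ for a constant $C_1$. Fix $q>0$ so large that $(\lambda-C_1/q)(1+\eta/2)>1$, and let $y=y_0\vee qL$. Then

$$E_\theta[N;G>y]\le C\tilde n\,e^{C_1L-\lambda y}\le C\tilde n\,e^{-(\lambda-C_1/q)y_0}=o(\varepsilon\tilde n).\tag{2.17}$$

Also $\overline n(\sigma)/\tilde n\le W\le B^k$ and $A/\tilde n\le A/m$, so $y=o(\varepsilon^2A)$.

*Growth of the early stages.* We have $g+z/\sqrt{N_j}\le\max\{(1+1/\eta)g,\,(1+\eta)z/\sqrt{N_j}\}$. So (2.10) and (2.13) give

$$N_{j+1}\ge(1+\xi/z)^{-2}\min\{cn,\ (1+\eta)^{-3}BN_j\},\qquad j\le k-3.$$

The $N_j$ increase, so if the minimum is ever $cn$, that bound persists. Otherwise we iterate, starting from $N_1\ge m$ or, when $k\ge4$, from $N_2\ge e^{-2|b_1|}\underline n(\sigma)/(1+\eta)$. This yields

$$N_{k-2}\ge\Psi^{-1}\min\big\{cn,\ (1+\eta)^{-3k}B^{k-3}\,(m\vee(\underline n(\sigma)/B))\big\}.$$

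The bound also holds for $k=3$, because then $W<B$, which forces $m\ge\underline n(\sigma)/B$ by (2.4).

Put $u=z/(g\sqrt{N_{k-2}})$. By (2.4) and the choice of $\kappa$, eventually

$$u^2=\frac{(1+\eta)n}{BN_{k-2}}\le\Psi\max\Big\{\frac CB,\ \frac{\kappa^2\varepsilon^2}4\,\frac n{\overline n(\sigma)}\Big\}\le\frac{\Psi\kappa^2\varepsilon^2}4.\tag{2.18}$$

*Stopping by stage $k-1$.* We claim that, uniformly on $\{G\le y\}$,

$$u(1+\xi/z)=o(1),\qquad u(\xi/z-1)^+=o(\varepsilon).\tag{2.19}$$

If $y=y_0$, then $\xi\le z$ and $\Psi=O(1)$, so this follows from (2.18).

If $y=qL>y_0$, then $(1+\xi/z)^2=O(L/\ell)$, and it suffices to prove $Lu^2/\ell=o(\varepsilon^2)$. When $L=A/\tilde n$, the equality in (2.18) gives $Lu^2/\ell\le2/m=o(\varepsilon^2)$. Otherwise $n/\overline n(\sigma)\le e^{-L}$, and (2.14) and (2.18) give

$$\frac{Lu^2}{\ell\varepsilon^2}\le Ce^{CL/\ell}\max\Big\{\frac1{\varepsilon^2B},\ e^{-L}\Big\}.$$

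The second term tends to zero because $L\ge y_0/q\to\infty$ and $\ell\to\infty$. So does the first, since $L\le k\log B=k\log(\varepsilon^2B)+2k\ell$ implies $e^{CL/\ell}\le C(\varepsilon^2B)^{C/\ell}$. This proves (2.19).

By (2.13) and (2.19), on $\{G\le y\}$ the expression in braces in (2.11) lies between $g\{1-u(1+\xi/z)\}$ and $g(1+o(\varepsilon))$. Using (2.18) and $1+\xi/z\le\sqrt\Psi$, we get

$$1+\eta\varepsilon-o(\varepsilon)\le M/n\le1+\eta\varepsilon+(\kappa+o(1))\varepsilon\Psi.\tag{2.20}$$

On the same event $\xi=o(\varepsilon\sqrt A)$. For the index $i$ attaining the minimum in (2.2), (2.13) therefore gives, eventually,

$$\sqrt{2\Lambda_{i,k-1}}\ge h_i(\theta)\sqrt M-\xi\ge\sqrt{2A_i}\,\{1+\eta\varepsilon/2-o(\varepsilon)\}>\sqrt{2A_i^+}.$$

Hence $N\le N_{k-1}$ on $\{G\le y\}$. Now (2.14)–(2.17) and (2.20) yield

$$E_\theta N\le\tilde n\,\{1+(\kappa+\eta)\varepsilon+o(\varepsilon)\}.$$

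Since $\kappa+\eta<1$, Lemma 2.2(b) gives (2.3). □

**Corollary 2.4.** *Fix $\mu_0,\mu_1$ and $\tau>0$, and let $m=\tau A$ and $\underline\sigma=0$.*

*(a) If $\overline\sigma<\infty$ is fixed and $D=\infty$, then $\mathcal E_3=O(\sqrt{A^{-1}\log A})$.*

*(b) If $D<\infty$ is fixed and $\overline\sigma=\infty$, then $\mathcal E_4=O(\sqrt{A^{-1}\log A})$.*

*Proof.* In (a) $T$ is bounded, and in (b) $R$ is bounded. In both cases $\Gamma=O(1/(\varepsilon^2B))$. If the conclusion failed, then along a subsequence we could choose $\varepsilon<\mathcal E_k$ with $\varepsilon\to0$ and $\varepsilon^2A/\log A\to\infty$. Then (2.6) holds and $\Gamma\to0$, contradicting Theorem 2.3. □

On any fixed compact set, $m\le n^*(\theta)=O(A)$ if $\tau$ is small. Part (a) thus contains the $O(\sqrt{A\log A})$ bound of [1, Theorem 2.2], now attained by a test that is valid for every variance.

## 3. A converse and its consequences

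The condition $\limsup\Gamma<1$ is sharp among all $k$-stage tests. The proof first limits the growth of the early stages, using a chain of alternatives of increasing difficulty as in [11, 12]. It then shows that an undershoot at stage $k-1$ is expensive, which is the phenomenon behind Lorden's [9] result on two-stage tests.

**Theorem 3.1.** *Suppose that (2.6) holds, $m\ge\inf_Jn$ and $\liminf\Gamma>1$. Then eventually no $k$-stage test is $\varepsilon$-efficient on $J$.*

*Proof.* Suppose that such tests exist along a subsequence. Stages after stopping are now empty, so $N=N_k$. By (2.3) and Lemma 2.2, we have $N_1\le(1+o(1))m$ and

$$E_\theta(N-n(\theta))^+\le(1+o(1))\,\varepsilon\,n(\theta)\quad\text{for all }\theta\in J\text{ with }n(\theta)\ge m.\tag{3.1}$$

By reflection assume $A=A_0$. By (2.4), there are a fixed $\eta\in(0,1/4)$ and values $\sigma$ in $J$ such that $\overline n=\overline n(\sigma)$ and $\underline n=\underline n(\sigma)$ satisfy

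$$4\overline n\ge(1+\eta)^{2k+2}\,\varepsilon^2B^{k-2}\,(m\vee(\underline n/B)).\tag{3.2}$$

We suppress this $\sigma$ from the notation. By (2.6) and (3.2), $\overline n/m\to\infty$ and $\overline n/A\to\infty$. Hence $\delta/\sigma\to0$, and

$$\overline n\sim2\sigma^2(\sqrt{A_0}+\sqrt{A_1})^2/\delta^2.$$

Put

$$\mu_*=\mu_0+\frac{(1+\eta)\,\delta\sqrt{A_0}}{\sqrt{A_0}+\sqrt{A_1}},\qquad n_*=n(\mu_*).$$

Then $\mu_1-\mu_*\ge3\delta/8$, $A_0/I_0(\mu_*)\sim\overline n/(1+\eta)^2$ and $A_1/I_1(\mu_*)\ge(1+o(1))\overline n$. Consequently $n(\mu)=A/I_0(\mu)$ for $\mu\ge\mu_*-o(\delta)$, and $n_*\sim\overline n/(1+\eta)^2$. As $\mu$ increases from $\mu_*$ to $\mu_1+D$, $n(\mu)$ decreases continuously to $\underline n$.

If an event $F$ depends only on the first $\lfloor t\rfloor$ observations, the Neyman–Pearson lemma gives

$$P_\mu(F)\ge\Phi\big(\Phi^{-1}(P_{\mu_*}(F))-\sqrt t\,|\mu-\mu_*|/\sigma\big).$$

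Therefore

$$P_{\mu_*}(F)\ge c\quad\text{and}\quad\frac{t(\mu-\mu_*)^2}{2\sigma^2}\le\frac{(1+o(1))\ell}{1+\eta}\quad\text{imply}\quad\frac{P_\mu(F)}\varepsilon\to\infty.\tag{3.3}$$

*The first $k-2$ stages.* Define

$$t_{k-2}=\frac{4\overline n}{(1+\eta)^7\varepsilon^2B},\qquad t_j=\frac{t_{j+1}}{(1+\eta)^2B}\quad(1\le j\le k-3).$$

Then $t_{k-2}=o(n_*)$, and (3.2) gives $t_1\ge(1+\eta)(m\vee(\underline n/B))$. In particular, $N_1\le t_1$ eventually.

For $j\le k-3$ let $F_j=\{N_j\le t_j,\ N_{j+1}>t_{j+1}\}$. This event depends only on the first $\lfloor t_j\rfloor$ observations. The number $(1+\eta)Bt_j$ lies strictly between $m\vee\underline n$ and $n_*$, so it equals $n(\mu)$ for some $\mu\in(\mu_*,\mu_1+D)$. On $F_j$ we have $N>(1+\eta)n(\mu)$, so $P_\mu(F_j)=O(\varepsilon)$ by (3.1).

On the other hand, $I_0(\mu)=\ell/((1+\eta)t_j)\le\ell/m\to0$, and so

$$\frac{t_j(\mu-\mu_*)^2}{2\sigma^2}\le\frac{t_j(\mu-\mu_0)^2}{2\sigma^2}\sim t_jI_0(\mu)=\frac\ell{1+\eta}.$$

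Applying (3.3) along subsequences shows that $P_{\mu_*}(F_j)\to0$. Hence $P_{\mu_*}(N_{k-2}\le t_{k-2})\to1$.

*Stage $k-1$.* By (3.1) and Markov's inequality, $N>(1+(1+\eta)\varepsilon)n_*$ has $P_{\mu_*}$-probability at most $(1+o(1))/(1+\eta)$. So the event

$$F=\{N_{k-2}\le t_{k-2},\ \ N_{k-1}\le(1+(1+\eta)\varepsilon)n_*\}$$

has $P_{\mu_*}(F)\ge c$. It depends only on the first $\lfloor t_{k-2}\rfloor$ observations.

For the rest of the proof, let $\mu\in(\mu_0,\mu_*)$ solve $A/I_0(\mu)=(1+(1+2\eta)\varepsilon)n_*$. Since $h'(d)\to1$ as $d\downarrow0$,

$$(\mu_*-\mu)/\sigma\sim\tfrac12(1+2\eta)\,\varepsilon\sqrt{2A/n_*}.$$

In particular $\mu_*-\mu=o(\delta)$, so $n:=n(\mu)=A/I_0(\mu)$. Moreover

$$\frac{t_{k-2}(\mu-\mu_*)^2}{2\sigma^2}\sim\frac{(1+2\eta)^2}{(1+\eta)^5}\,\ell\le\frac\ell{1+\eta}.$$

By (3.3), $P_\mu(F)/\varepsilon\to\infty$. Writing $s=N_{k-1}$, we conclude that

$$P_\mu\{s\le(1-\eta\varepsilon/2)n\}\big/\varepsilon\to\infty.\tag{3.4}$$

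*The last stage.* Put $d_i=|\mu-\mu_i|/\sigma$. Then $d_i\to0$, $nd_i^2\asymp A$ and $d_1/(d_0+d_1)\ge3/8$. Eventually we also have $A_1\ge(1+\eta)nd_1^2/2$.

Let $Q_i$ make the observations independent $N(\mu_i,v^2)$, with the common variance $v^2=\sigma^2(1+d_0^2)$. Let $Z_{i,t}$ be the log-likelihood ratio of $P_\mu$ to $Q_i$ after $t$ observations. Let $\beta_i$ be the conditional $Q_i$-probability of rejecting $H_i$, given the first $k-1$ stages. By (2.1),

$$E_\mu[\beta_ie^{-Z_{i,s}}]=Q_i(\text{reject }H_i)\le e^{-A_i}.\tag{3.5}$$

The process $Z_{0,t}$ satisfies (2.9). Under $P_\mu$, the difference $Z_{1,t}-Z_{0,t}$ is a Gaussian random walk. Its steps have mean $(d_1^2-d_0^2)/(2+2d_0^2)$ and variance $O(A/n)$, so $E_\mu Z_{1,1}=d_1^2/2+o(A/n)$.

Take $x=\eta\varepsilon A/8$. Apply Markov's inequality to (3.5), and maximal inequalities to the two walks. Outside an event $F'$ with $P_\mu(F')\le Ce^{-c\varepsilon^2A}=o(\varepsilon)$, we then have, for all $t\le n$,

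$$\log\beta_i\le Z_{i,s}-A_i+x,\qquad Z_{0,t}\le tI_0+x,\qquad Z_{1,t}\le td_1^2/2+o(A).$$

On the event in (3.4), with $F'$ removed, it follows that

$$-\log\beta_0\ge(n-s)I_0-2x\ge\eta\varepsilon A/4,\qquad-\log\beta_1\ge\{(1+\eta)n-s\}\,d_1^2/2-o(A).$$

Both lower bounds tend to infinity and are $O(A)$.

Given the first $k-1$ stages, the last stage is a test of $Q_0$ against $Q_1$ with fixed sample size $N-s$ and error probabilities $\beta_0,\beta_1$. By the Neyman–Pearson lemma,

$$\Phi^{-1}(1-\beta_0)+\Phi^{-1}(1-\beta_1)\le\sqrt{N-s}\;\delta/v\le(d_0+d_1)\sqrt{N-s}.$$

Since $\Phi^{-1}(1-e^{-w})\sim\sqrt{2w}$ as $w\to\infty$, we obtain

$$(d_0+d_1)\sqrt{N-s}\ge d_0\sqrt{n-s}+d_1\sqrt{(1+\eta)n-s}-o(\sqrt A).$$

Here $\sqrt{(1+\eta)n-s}-\sqrt{n-s}\ge\eta\sqrt n/3$. So eventually $\sqrt{N-s}\ge\sqrt{n-s}+\eta\sqrt n/10$, which gives $N\ge(1+\eta^2/100)\,n$.

By (3.1), this last event has $P_\mu$-probability $O(\varepsilon)$. Since $P_\mu(F')=o(\varepsilon)$, this contradicts (3.4). □

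Together the two theorems determine both the least number of stages and the minimax excess.

**Corollary 3.2.** *Let $k\ge3$, $m\to\infty$ and $m\ge\inf_Jn$.*

*(a) $\mathcal E_k\to0$ if and only if $T\wedge AR=o(A^{k-2})$.*

*(b) If $\varepsilon=\varepsilon_k$ solves $\Gamma=1$ and satisfies (2.6), then $\mathcal E_k\sim\varepsilon_k$.*

*Proof.* Put $\omega=(T\wedge AR)/A^{k-2}$. For $\ell\ge1$,

$$4\omega\,\ell^{k-3}/\varepsilon^2\le\Gamma\le4\omega\,\ell^{k-2}/\varepsilon^2.$$

Condition (2.6) holds whenever $\varepsilon\to0$ slowly enough. If $\omega\to0$, such an $\varepsilon$ can be chosen with $\Gamma\to0$, and Theorem 2.3 gives $\mathcal E_k\to0$. Conversely, if $\mathcal E_k\to0$, choose such an $\varepsilon>\mathcal E_k$. Theorem 3.1, applied to subsequences, gives $\limsup\Gamma\le1$, so $\omega\to0$.

For (b), taking $\varepsilon=c\,\varepsilon_k$ with $c$ fixed gives $\Gamma\to c^{-2}$. Apply Theorem 2.3 for $c>1$ and Theorem 3.1 for $c<1$. □

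For fixed hypotheses, bounded means and unbounded variance, $T=\infty$ while $1\le R=O(1)$. No three-stage test is then uniformly efficient, so the four stages of Corollary 2.4(b) are necessary. If instead $\overline\sigma$ is finite but grows with $A$, and $m\asymp A$, three stages suffice exactly when $\overline\sigma^2=o(A)$. If neither the mean nor the variance is bounded, then $T=R=\infty$ and no fixed number of stages suffices.

The corollary also covers the vanishing indifference zone studied by Lai [8] for sequential tests. Fix $0<D<\infty$ and $0<\underline\sigma\le\overline\sigma<\infty$, take $m=\inf_Jn$, and let $\delta\to0$. Then $T\asymp R\asymp\delta^{-2}$, so $k$ stages are uniformly efficient if and only if $\delta^2A^{k-2}\to\infty$. For the $t$-test this answers the question about separation raised in [1]: three stages remain enough precisely while $\delta\sqrt A\to\infty$.

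Finally, when $m\ge cA$, part (b) gives

$$\mathcal E_3\sim\sqrt{\frac{2T}A\log\frac AT}\quad\text{if }T\to\infty,\ T=o(A),$$

$$\mathcal E_4\sim\sqrt{\frac{2R}A\log\frac AR}\quad\text{if }\overline\sigma=\infty,\ R\to\infty,\ R=o(A).$$

Our results do not identify the constants in Corollary 2.4, whose rate lies on the boundary of (2.6), and they do not cover a number of stages that grows with $A$.
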